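# Nearly Shortest Honest Confidence Intervals in Biased Stochastic Estimation: Power Mixtures with Few Sign Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite differences and many other simulation estimators carry a bias whose size, and often whose order, is unknown. We determine how short a valid confidence interval can be at each individual model, up to a logarithmic factor. We assume that the order of the noise is known and that the bias is a discrete or continuous mixture of powers of the tuning parameter, with a known lower bound on the exponents and a known bound on the number of sign changes. The exponents, the coefficients and the noise level are otherwise unknown.

Under Gaussian noise, every interval valid on this class, even with sequential sampling, has expected length at each model at least a constant times a regularized Christoffel function of the mixing measure. One interval, built from a fixed design by sectioning, attains this bound at every model within a factor $(\log n)^\gamma$, for any chosen $\gamma>1$ and large budgets $n$. Its coverage guarantee is non-asymptotic when the noise is symmetric or has a known kurtosis bound. The canonical length $n^{-1/2}$ is attainable exactly when the exponents satisfy Müntz's condition $\sum_j1/p_j<\infty$. At every model in the class with a leading power term, the associated point estimator improves on the optimally tuned sample average by a power of $n$.

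## 1. Introduction

We wish to estimate $\theta\in\mathbb R$ with a simulator that has a tuning parameter $\delta\in(0,1]$. A run at $\delta$ returns

$$\hat\theta(\delta)=\theta+b(\delta)+v(\delta),\tag{1}$$

where the bias $b(\delta)$ vanishes as $\delta\to0$ and the mean-zero noise $v(\delta)$ grows like $\delta^{-q_2}$. Finite-difference gradient estimation is the standard example. If $b(\delta)=B\delta^{q_1}+o(\delta^{q_1})$, a well-tuned average of $n$ runs has mean square error (MSE) of order $n^{-q_1/(q_1+q_2)}$. The best tuning depends on constants that the user does not know.

Lam, Zhang and Zhang (2019) asked what can be guaranteed in spite of this. They weight runs made at many values of $\delta$, and reduce the asymptotic MSE by a constant factor whatever the unknown constants are. They name inference, and sectioning in particular, as a direction for future work.

We ask how much accuracy can be *certified* from the runs. An interval is called honest if it has the stated coverage at every model in a given class. For each model we seek the least expected length of an honest interval, and we seek one procedure that achieves this length at all models at once.

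Some restriction on the higher-order bias is needed, since an arbitrary $o(\delta^{q_1})$ term forces infinite expected length. Ours is qualitative. We take

$$b(\delta)=\int_{[q_0,\infty)}\delta^p\,\mu(dp),\tag{2}$$

where $\mu$ is a finite signed measure that changes sign at most $s$ times. The user specifies $q_0>0$, $s$ and $q_2$. No bound is placed on the number of terms or their size. Our results are as follows.

1. **The benchmark at each model.** Under Gaussian noise of variance $\sigma^2\delta^{-2q_2}$, every honest interval has expected length at least a constant times $\Lambda_\mu(\sigma/\sqrt n)$. Here $\Lambda_\mu$ is the value of an explicit quadratic program, and the constant does not depend on $\mu$, $\sigma$ or $n$. The bound covers sequential procedures designed for that very model (Theorem 1).
2. **One interval for all models.** A fixed design with a least squares fit attains the benchmark within a factor $(\log n)^\gamma$, for any chosen $\gamma>1$ and large $n$. Its coverage needs only symmetric noise or a kurtosis bound, and it does not use $\sigma$ (Theorem 2).
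3. **Rates.** Under Gaussian noise, length $O(n^{-1/2})$ is possible if and only if $\mu$ is concentrated on a sequence with $\sum_j1/p_j<\infty$. Our interval then attains it with no logarithmic loss (Theorem 3). At every model in the class with a leading power term, the MSE ratio of our point estimator to the optimally tuned sample average decays as a power of $n$ (Theorem 4).

Section 2 reviews related work and Section 3 states the assumptions. Section 4 gives the lower bound, Section 5 the procedure, and Section 6 the consequences. Section 7 concludes. The proofs are in the appendices.

## 2. Related Literature

The classical rate is derived in Fox and Glynn (1989). After Lam, Zhang and Zhang (2019), Lam, Li and Zhang (2021) showed that central differences are minimax up to a constant in one dimension under a bound on the Taylor remainder. Li, Lam and Peng (2026) match the oracle MSE with a small pilot sample. These results concern point estimation at the classical rate. Faster rates come from extrapolation, either with a known expansion (Lemaire and Pagès 2017) or with a probabilistic model for it (Oates, Howey and Karvonen 2026).

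Honest intervals generally cannot adapt to unknown smoothness (Low 1997), but they can under shape constraints. Cai, Low and Xia (2013) benchmark intervals at each individual function and attain that benchmark for monotone and convex regression. We adopt their criterion and let the competitor choose its design sequentially. Our reduction of length to a modulus of continuity, and of the modulus to a dual problem over weights, follows their work, Donoho (1994), and Polyanskiy and Wu (2019).

Our interval retains every value of $\theta$ compatible with the data and the constraint, as in Stark (1992) and Hengartner and Stark (1995). Abbott et al. (2026) build confidence sets for functionals of positive spectral measures by conic projection. We calibrate with a vector version of the idea behind the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024).

The closest analytic work is Brown and Grabovsky (2024), on extrapolating completely monotone functions under deterministic error. They find a worst-case power law with an arcsine exponent, of the same type as the exponent in Theorem 4. For their local problem at a given function they derive optimality conditions, and solve it for a single exponential. Our main step evaluates the local problem for (1), up to a logarithm, at every measure in the class.

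Without noise, the Christoffel function is the classical bound on the mass at a point given finitely many moments (Akhiezer 1965). Regularized versions appear in Pauwels, Bach and Vert (2018). The radial projection of zeros in Lemma 1 is the device behind Beurling's (1933) projection theorem.

## 3. Background and Problem Setting

Each run uses fresh noise, whose law depends only on $\delta$.

**Assumption 1.** $Ev(\delta)=0$ and $\operatorname{Var}v(\delta)\le\sigma^2\delta^{-2q_2}$, where $q_2>0$ is known and $\sigma>0$ is not.

**Assumption 2.** The bias has the form (2) with $\mu\in\mathcal M_s$. Here $\mathcal M_s$ is the set of finite signed measures on $[q_0,\infty)$ for which $\chi(p)\mu(dp)\ge0$ for some nonzero real polynomial $\chi$ of degree at most $s$. The numbers $q_0>0$ and $s\ge0$ are known, and $\chi$ is not.

We write $|\mu|$ for the variation measure and $\|\mu\|$ for its mass. Assumption 2 covers the following cases.

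- Any sum of at most $s+1$ powers, with arbitrary coefficients and exponents at least $q_0$.
- With $s=0$, central differences of a function whose Taylor series converges absolutely on the range of $\delta$ and whose odd derivatives of order at least three share one sign. Laplace transforms and the steady-state mean system time of an $M/M/1$ queue are examples.
- With $s=0$, the bias $\delta^q(\log(e/\delta))^{-a}$ for $a>0$ and $q\ge q_0$, which is a gamma mixture of powers.

If $\mu$ is supported in $[q_1,\infty)$ and $\mu(\{q_1\})=B\ne0$, then $b(\delta)=B\delta^{q_1}+o(\delta^{q_1})$, as in Lam, Zhang and Zhang (2019).

The last assumption is used only for coverage.

**Assumption 3.** For a known $\beta\in(0,1/2]$, every finite linear combination $X$ of independent noise terms satisfies $P(X\le0)\ge\beta$.

Symmetric noise gives $\beta=1/2$. If every $v(\delta)$ has mean zero and kurtosis at most $K\ge3$, then so does every nondegenerate $X$. The Cauchy–Schwarz and Hölder inequalities then give $P(X\le0)\ge(E|X|)^2/(4EX^2)\ge1/(4K)$.

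A *procedure* makes $n$ runs and returns an interval $I$. It may choose each $\delta$ using past outputs and independent randomness. The *Gaussian model* $(\theta,\mu)$ has $v(\delta)\sim N(0,\sigma^2\delta^{-2q_2})$. Fix $\alpha\in(0,1/2)$ and $\sigma$. A procedure is *honest* if it covers $\theta$ with probability at least $1-\alpha$ in every Gaussian model with $\mu\in\mathcal M_s$. Our benchmark is

$$\mathrm{Len}_n^*(\theta,\mu)=\inf_{I\text{ honest}}E_{\theta,\mu}|I|.$$

The infimum is taken separately at each model, and the competitor may use $\sigma$.

The condition $b(\delta)=B\delta^{q_1}+o(\delta^{q_1})$ alone would make this benchmark infinite. Replace $\theta$ by $\theta+\Delta$ and $b$ by $b-\Delta\mathbf 1\{\delta>\delta_*\}$. This keeps $B$ fixed and changes the outputs only for $\delta\le\delta_*$. Letting $\delta_*\to0$ in Lemma 2 gives expected length at least $(1-2\alpha)\Delta/2$ for every $\Delta>0$.

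Throughout, we put

$$\varepsilon_n=\sigma/\sqrt n,\qquad\kappa=1+2q_2/q_0.$$

## 4. A Model-by-Model Benchmark

### 4.1. The Regularized Christoffel Function

Let $x(p)=p/(p+2q_2)$. For $\varepsilon>0$ define

$$\Lambda_\mu(\varepsilon)=\inf\Big\{\int\Big(\sum_{j=0}^ku_jx(p)^j\Big)^2|\mu|(dp)+\varepsilon\sum_{j=0}^ku_j^2:\ k\ge0,\ u\in\mathbb R^{k+1},\ u_0=1\Big\}.\tag{3}$$

If $H_k$ is the Hankel matrix with entries $\int x(p)^{i+j}|\mu|(dp)$, $0\le i,j\le k$, then

$$\Lambda_\mu(\varepsilon)=\lim_{k\to\infty}\frac1{[(H_k+\varepsilon I)^{-1}]_{00}}.$$

By (3), $\varepsilon\le\Lambda_\mu(\varepsilon)\le\varepsilon+\|\mu\|$, and $\Lambda_\mu(a\varepsilon)\ge a\Lambda_\mu(\varepsilon)$ for $0<a\le1$.

A second form displays the bias–variance tradeoff. For nodes $p_1,\dots,p_k>0$ put

$$\Phi(p)=\prod_{j=1}^k\frac{1-p/p_j}{1+p/(p_j+2q_2)},\qquad V=\prod_{j=1}^k\Big(1+\frac{2q_2}{p_j}\Big).$$

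Let $\Psi_\mu(\varepsilon)$ be the infimum of $\int\Phi^2d|\mu|+\varepsilon V^2$ over all finite lists of nodes, including the empty list.

**Proposition 1.** *For every finite signed measure $\mu$ on $[q_0,\infty)$, we have $\Lambda_\mu\le\Psi_\mu\le e^{1/e}\Lambda_\mu$.*

Thus $\Lambda_\mu$ describes the best Richardson-type extrapolation in which each selected exponent is cancelled *twice*. Selecting $p_j$ multiplies the noise by $(1+2q_2/p_j)^2$. Double cancellation preserves the sign of the remaining bias, which is what makes that bias certifiable.

### 4.2. The Lower Bound

**Theorem 1.** *For every $n\ge1$ and every Gaussian model with $\mu\in\mathcal M_s$, the following hold.*

1. *$\mathrm{Len}_n^*(\theta,\mu)\ge\frac13(1-2\alpha)^2\kappa^{-s-1}\Lambda_\mu(\varepsilon_n)$.*
2. *There is a second Gaussian model in the class such that every sequential point estimator has root MSE at least $\frac15\kappa^{-s-1}\Lambda_\mu(\varepsilon_n)$ at one of the two.*
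3. *$\mathrm{Len}_n^*(\theta,0)\ge\frac13(1-2\alpha)^2\kappa^{s+1}\varepsilon_n$.*

Part 3 shows that neither restriction in Assumption 2 can simply be dropped. As $s\to\infty$ or $q_0\to0$, honest intervals become arbitrarily long even when the simulator is unbiased.

## 5. An Interval That Attains the Benchmark

### 5.1. Construction and Main Result

Fix $\gamma>1$ and set

$$m=\Big\lceil\frac{\log\alpha}{\log(1-\beta)}\Big\rceil,\qquad L=\lceil\log n\rceil,\qquad h=L^{-2},\qquad N=(s+8)L^3.$$

**Design.** For $0\le\ell<N+L^2$, let $t_\ell=\ell h$ and $\delta_\ell=e^{-t_\ell/q_2}$. Let $(\omega_\ell)$ be the probability vector proportional to $(1+t_\ell)^{-\gamma}$. In each of $m+1$ independent sections, make $n_\ell=\lfloor n\omega_\ell/(m+1)\rfloor$ runs at $\delta_\ell$. For $i=0,\dots,m$, let $Y^i_\ell$ be $\delta_\ell^{q_2}$ times their average in section $i$. Its mean is $y_{\theta,\mu}(t_\ell)$, where

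$$y_{\theta,\mu}(t)=\theta e^{-t}+\int e^{-(1+p/q_2)t}\mu(dp).$$

**Fit.** Identify $y_{\theta,\mu}$ with its vector of values at the $t_\ell$. Define a seminorm and a profile distance by

$$\|y\|^2=h\sum_{\ell=0}^N(1+t_\ell)^{-2\gamma}\Big(h\sum_{j=0}^{L^2-1}y_{\ell+j}\Big)^2,\qquad D(\vartheta)=\inf_{\mu'\in\mathcal M_s}\|Y^0-y_{\vartheta,\mu'}\|.$$

**Output.** Let $R=\max_{1\le i\le m}\|Y^0-Y^i\|$. The point estimator $\hat\theta_n$ is the smallest minimizer of $D$. The interval $I_n$ is the smallest one containing $\hat\theta_n$ and $\{\vartheta:D(\vartheta)\le R\}$.

For $s=0$, evaluating $D$ requires two nonnegative least squares problems over measures, one for each sign. For $s>0$ one also searches over at most $s$ sign-change points. With symmetric noise, six sections give 95% coverage.

**Theorem 2.** *There are constants $n_0=n_0(s,m,\gamma)$ and $C=C(m,\gamma)$ such that, for $n\ge n_0$, the procedure is well defined and has the following properties.*

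1. *Under Assumptions 2 and 3, $P(\theta\in I_n)\ge1-\alpha$.*
2. *Under Assumptions 1 and 2, if $\|\mu\|\le\sigma\sqrt n$, then with $\Gamma=\kappa^{s+1}\Lambda_\mu(\varepsilon_n)$,*

$$\Big(E\max_{\vartheta\in I_n}(\vartheta-\theta)^2\Big)^{1/2}\le C\,\Gamma\Big(1+\log\frac\Gamma{\varepsilon_n}\Big)^\gamma.\tag{4}$$

The left side of (4) bounds both $\frac12E|I_n|$ and the root MSE of $\hat\theta_n$. Since $\Lambda_\mu(\varepsilon_n)\le(n+1)\varepsilon_n$ here, Theorems 1 and 2 give the following.

**Corollary 1.** *For $n\ge n_0$ and every Gaussian model with $\mu\in\mathcal M_s$ and $\|\mu\|\le\sigma\sqrt n$,*

$$c'\Lambda_\mu(\varepsilon_n)\le\mathrm{Len}_n^*(\theta,\mu)\le E_{\theta,\mu}|I_n|\le C'(\log n)^\gamma\Lambda_\mu(\varepsilon_n),$$

*where $c',C'>0$ depend only on $\alpha,\beta,\gamma,s$ and $\kappa$.*

By Theorem 1(3), the factor $\kappa^{s+1}$ in (4) is necessary at $\mu=0$.

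### 5.2. Weights as Certificates

Suppose that another model $(\theta',\mu')$ fits the data. Apply a linear weighting to the difference of the two mean vectors. If the weights multiply the power $\delta^p$ by $F(p)$, the result is

$$(\theta'-\theta)F(0)+\int F\,d\mu'-\int F\,d\mu.$$

The middle term cannot be bounded directly, because $\mu'$ has arbitrary size. Its sign can be controlled. We take $F$ close to $\Phi^2$, times one factor for each sign change of $\mu'$. One further factor, vanishing at $q_0$, reverses the sign. For one of these two choices the middle term has the sign of $\theta'-\theta$ and can be discarded. What remains is the objective defining $\Psi_\mu$. These weights are needed only in the analysis.

## 6. Rates and Consequences

### 6.1. When the Canonical Length Is Attainable

**Theorem 3.** *For a Gaussian model with $\mu\in\mathcal M_s$, the following are equivalent.*

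1. *$\liminf_n\sqrt n\,\mathrm{Len}_n^*(\theta,\mu)<\infty$.*
2. *$|\mu|$ is concentrated on a finite or countable set $\{p_j\}$ with $\sum_j1/p_j<\infty$.*
3. *$E|I_n|=O(n^{-1/2})$.*

Since $|\Phi|\le V$ on $[0,\infty)$, any nodes $p_1,\dots,p_k$ give

$$\Lambda_\mu(\varepsilon)\le V^2\big(\varepsilon+|\mu|(\{p_1,\dots,p_k\}^c)\big).\tag{5}$$

Consider central differences, so that $q_2=1$, with bias $\sum_{j\ge1}B_j\delta^{2j}$ and positive, geometrically decaying $B_j$. Take $p_j=2j$ and $k$ a suitable multiple of $\log n$. Then $V=k+1$, so

$$E|I_n|=O\big(n^{-1/2}(\log n)^2(\log\log n)^\gamma\big).$$

The tuned sample average has root MSE of order $n^{-1/3}$. By Theorem 3, no honest interval has length $O(n^{-1/2})$ at this model.

### 6.2. Comparison with the Sample Average

For $q_1\ge q_0$ let

$$\rho=\frac2\pi\arccos\frac{q_2}{q_1+q_2}.$$

Strict concavity of $\arccos$ on $[0,1]$ gives $\rho>q_1/(q_1+q_2)$.

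**Theorem 4.** *Let $\mu\in\mathcal M_s$ be supported in $[q_1,\infty)$.*

1. *For $\varepsilon\le\|\mu\|$ we have $\Lambda_\mu(\varepsilon)\le12\|\mu\|^{1-\rho}\varepsilon^\rho$. Hence, under Assumption 1, $E(\hat\theta_n-\theta)^2$ and $E|I_n|^2$ are $O(n^{-\rho}(\log n)^{2\gamma})$.*
2. *If $\mu(dp)\ge a_0p^{-2}dp$ on $[q_1,\infty)$ for some $a_0>0$, then $\mathrm{Len}_n^*(\theta,\mu)\ge a_1(\log n/n)^{\rho/2}$ for some $a_1>0$ and all large $n$.*

Suppose that $\mu(\{q_1\})\ne0$ and that $\delta^{2q_2}\operatorname{Var}v(\delta)$ has a positive limit. Compare $\hat\theta_n$ with the sample average at $\delta=dn^{-1/(2(q_1+q_2))}$. By part 1, the MSE ratio decays as a power of $n$ for every $d$, including the oracle value. The guaranteed exponent rises from $1/2$ to $2/3$ when $(q_1,q_2)=(1,1)$, and from $2/3$ to about $0.784$ when $(q_1,q_2)=(2,1)$. The procedure does not use $q_1$.

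Part 2 shows that $\rho$ cannot be improved over the class. It also gives $\mathrm{Len}_n^*\ge a(\log n)^{\rho/2}\Lambda_\mu(\varepsilon_n)$ for some $a>0$ at those models. Since $\rho\to1$ as $q_1\to\infty$, no honest interval satisfies (4) throughout the class with a power $\gamma<1/2$.

The support of $\mu$ does not determine the rate. Put masses $e^{-j^2}$ on a dense sequence in $[q_1,\infty)$. Then (5), with $k=\lceil\sqrt{\log n}\rceil$, gives length $n^{-1/2+o(1)}$, although the support is the same as in part 2.

### 6.3. Approximate Mixtures

**Proposition 2.** *Suppose that the bias is the sum of a mixture satisfying Assumption 2 and an arbitrary term bounded in absolute value by $\eta\delta^{-q_2}$, with $\eta$ known. If $R$ is replaced by $R+\sqrt2\,\eta$, Theorem 2 holds with $\varepsilon_n+\eta$ in place of $\varepsilon_n$.*

For example, let the bias be $s+1$ unknown powers with exponents at least $q_0$, plus a remainder bounded by $M\delta^Q$ with $M$ and $Q$ known. Apply the procedure to $\hat\theta(\delta_*\delta)$, with $\delta_*=n^{-1/(2(Q+q_2))}$ and $\eta=M\delta_*^Q$. By (5), the length is $O(n^{-Q/(2(Q+q_2))})$, the classical order for the remainder alone.

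## 7. Conclusion

For power mixtures with a bounded number of sign changes and exponents bounded away from zero, the regularized Christoffel function determines the accuracy that can be certified at each Gaussian model, up to a logarithmic factor. One sectioned least squares procedure attains this accuracy throughout the class.

The best power of the logarithm in (4) lies between $1/2$ and $1$, and we have not determined it. We have not optimized $n_0$ or $C$, which are large in our proof, and we report no numerical study. The coverage argument applies to any design and any Euclidean seminorm, so smaller designs remain valid and are worth investigating.

## References

Abbott R, Davis CX, Fields S, Jay WI, Oare P, Saccardi M (2026) Positivity, noise, and cones. arXiv:2611.23982.

Akhiezer NI (1965) *The Classical Moment Problem* (Oliver and Boyd).

Beurling A (1933) *Études sur un problème de majoration*. Thesis, Uppsala.

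Brown HJ, Grabovsky Y (2024) On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Cai TT, Low MG, Xia Y (2013) Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41(2):722–750.

Donoho DL (1994) Statistical estimation and optimal recovery. *Annals of Statistics* 22(1):238–270.

Duren PL (1970) *Theory of $H^p$ Spaces* (Academic Press).

Fox BL, Glynn PW (1989) Replication schemes for limiting expectations. *Probability in the Engineering and Informational Sciences* 3(3):299–318.

Hengartner NW, Stark PB (1995) Finite-sample confidence envelopes for shape-restricted densities. *Annals of Statistics* 23(2):525–550.

Kuchibhotla AK, Balakrishnan S, Wasserman L (2024) The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society B* 86(3):586–622.

Lam H, Li H, Zhang X (2021) Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. *Operations Research Letters* 49(1):40–47.

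Lam H, Zhang X, Zhang X (2019) Enhanced balancing of bias-variance tradeoff in stochastic estimation: A minimax perspective. arXiv:1902.04673.

Lemaire V, Pagès G (2017) Multilevel Richardson–Romberg extrapolation. *Bernoulli* 23(4A):2643–2692.

Li H, Lam H, Peng Y (2026) Near-oracle robustification of finite-difference stochastic gradient estimators via cheap pilot calibration. arXiv:2607.23725.

Low MG (1997) On nonparametric confidence intervals. *Annals of Statistics* 25(6):2547–2554.

Oates CJ, Howey R, Karvonen T (2026) Sparse probabilistic Richardson extrapolation. arXiv:2604.02072.

Pauwels E, Bach F, Vert JP (2018) Relating leverage scores and density using regularized Christoffel functions. *Advances in Neural Information Processing Systems* 31.

Polyanskiy Y, Wu Y (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

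Stark PB (1992) Inference in infinite-dimensional inverse problems: Discretization and duality. *Journal of Geophysical Research* 97(B10):14055–14082.

Stein EM (1993) *Harmonic Analysis* (Princeton University Press).

## Appendix A. Proofs for Section 4

All proofs use the coordinates

$$t=q_2\log(1/\delta),\qquad z=1+p/q_2,\qquad x=\frac{z-1}{z+1},\qquad c=1+q_0/q_2.$$

We regard $\mu$ as a measure in $z\in[c,\infty)$ or in $x\in[1/\kappa,1)$, as convenient. The output $\delta^{q_2}\hat\theta(\delta)$ has mean $y_{\theta,\mu}(t)=\theta e^{-t}+\int e^{-zt}d\mu$ and variance at most $\sigma^2$.

The map $z\mapsto x$ takes the right half-plane onto the unit disc. For $\zeta>1$ let $\varphi_\zeta(z)=(\zeta-z)/(\zeta+z)$, which is a Blaschke factor in $x$. With $\zeta_j=1+p_j/q_2$,

$$\Phi=\prod_j\frac{\varphi_{\zeta_j}}{\varphi_{\zeta_j}(1)},\qquad V=\prod_j\frac1{\varphi_{\zeta_j}(1)}.$$

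For $r\ge c$ we have $\varphi_r(1)\ge1/\kappa$. In Assumption 2 we may discard factors of $\chi$ with no root in $[c,\infty)$, and take

$$\chi(z)=\pm\prod_{i=1}^k(r_i-z),\qquad k\le s,\quad r_i\ge c.\tag{6}$$

For $\xi,x$ in the disc we use

$$\Big|\frac{x-\xi}{1-\bar\xi x}\Big|\ge\frac{\big||x|-|\xi|\big|}{1-|\xi||x|}.\tag{7}$$

This holds because one minus the square of the left side is $(1-|x|^2)(1-|\xi|^2)/|1-\bar\xi x|^2$.

**Lemma 1.** *Let $G(x)$ be bounded and holomorphic in the disc, real on $(-1,1)$, and of one sign on $[1/\kappa,1)$, with $G(0)=1$. Let $\|G\|_1$ be the mean of $|G|$ on the circle. Then*

$$\Psi_\mu(\varepsilon)\le e^{1/e}\kappa\Big(\int|G|\,d|\mu|+\varepsilon\|G\|_1\Big).$$

*The factor $\kappa$ can be omitted if all zeros of $G$ have even order.*

*Proof.* By canonical factorization (Duren 1970, Chapter 2), $G=\mathcal BG_1$. Here $\mathcal B$ is the Blaschke product of the zeros, and $\log|G_1|$ is the Poisson integral of $\log|G|$ minus that of a nonnegative singular measure.

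So $\log(|G_1|/\|G\|_1)$ is the Poisson integral of a finite signed measure. Its positive part has mass at most $1/e$, since $\log^+u\le u/e$. Let $\tau$ be the mass of its negative part. The Poisson kernel at $x\in[0,1)$ is at most $(1+x)/(1-x)=z$. Hence $|G_1(x)|\ge\|G\|_1e^{-\tau z}$ and $|G_1(0)|\le\|G\|_1e^{1/e-\tau}$.

For a zero $\xi$, put $f_\xi(x)=|x-\xi|/(|\xi|\,|1-\bar\xi x|)$. Since $G(0)=1$, we obtain for $x\in[0,1)$

$$e^{-\tau(z-1)}\prod_\xi f_\xi(x)\le e^{1/e}|G(x)|,\qquad e^\tau\prod_\xi|\xi|^{-1}\le e^{1/e}\|G\|_1.\tag{8}$$

For $x\ge1/\kappa$, none of the following changes increases either left side.

- Replace each conjugate pair of nonreal zeros by a double zero at $|\xi|$, using (7).
- Delete each negative zero, for which $f_\xi(x)\ge1$.
- Move each zero in $(0,1/\kappa]$ to $1/\kappa$, since $f_\xi(x)$ decreases in $\xi\in(0,x]$.

The zeros of $G$ in $(1/\kappa,1)$ already have even order. If the finite multiplicity at $1/\kappa$ is odd, add one zero there. This multiplies both left sides by at most $\kappa$, and it is unnecessary if all original orders are even.

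The left sides now have the forms $\Phi^2$ and $V^2$, except that the product may be infinite and there is an exponential factor. Take partial products. If $\tau>0$, replace $e^{-\tau(z-1)/2}$ by $k$ nodes at $\zeta=4k/\tau$ and let $k\to\infty$. The approximations converge pointwise, their values of $V$ converge, and each satisfies $|\Phi|\le V$. Dominated convergence completes the proof. ∎

*Proof of Proposition 1.* As a function of $x$, $\Phi$ is holomorphic on the closed disc, equals 1 at 0, and has modulus $V$ on the circle. Using its Taylor polynomials in (3) gives $\Lambda_\mu\le\Psi_\mu$. Conversely, apply Lemma 1 to $G=(\sum u_jx^j)^2$, for which $\|G\|_1=\sum u_j^2$. ∎

**Lemma 2.** *Suppose that the standardized means of two Gaussian models satisfy $\sup_t|y'(t)-y(t)|\le a\varepsilon_n$. Under any procedure, the total variation distance between their laws is at most $a/2$. If $a=1-2\alpha$ and $I$ has coverage at least $1-\alpha$ at both, then $E|I|\ge(1-2\alpha)|\theta'-\theta|/2$ at each.*

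*Proof.* By the chain rule, the Kullback–Leibler divergence is at most $na^2\varepsilon_n^2/(2\sigma^2)=a^2/2$. Pinsker's inequality gives the first claim. Under either model, $I$ then contains both $\theta$ and $\theta'$ with probability at least $1-2\alpha-a/2$. ∎

*Proof of Theorem 1.* Take $\chi$ for $\mu$ as in (6). Let $\mathcal K\subset\mathcal M_s$ be the convex cone of measures $\mu'$ with $\chi\mu'\ge0$. Fix $\varepsilon,\Delta>0$ and suppose that

$$\sup_t|y_{\theta+\Delta,\mu'}(t)-y_{\theta,\mu}(t)|>\varepsilon\quad\text{for all }\mu'\in\mathcal K.\tag{9}$$

These differences form a convex subset of $C_0[0,\infty)$. Separate it from the open ball of radius $\varepsilon$ by the Hahn–Banach theorem. This gives a real measure $\nu$ of total variation 1 whose transform $F(z)=\int e^{-zt}\nu(dt)$ satisfies

$$\Delta F(1)+\int F\,d\mu'-\int F\,d\mu\ge\varepsilon\quad\text{for all }\mu'\in\mathcal K.$$

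Since $\mathcal K$ is a cone, $\int F\,d\mu'\ge0$ on it. Testing with point masses shows that $\chi F\ge0$ on $[c,\infty)$ and that $F(r_i)=0$. Hence $\int F\,d\mu=\int|F|\,d|\mu|$. Taking $\mu'=0$ gives

$$\Delta F(1)\ge\varepsilon+\int|F|\,d|\mu|.\tag{10}$$

In particular $F(1)>0$. Also $|F|\le1$ on the right half-plane. Let

$$G=\frac F{F(1)}\prod_i\frac{\varphi_{r_i}}{\varphi_{r_i}(1)}.$$

As a function of $x$, it meets the conditions of Lemma 1, and $|G|\le\kappa^s|F|/F(1)$. So (10) and Proposition 1 imply $\Delta\ge e^{-1/e}\kappa^{-s-1}\Lambda_\mu(\varepsilon)$.

Since $e^{-1/e}>2/3$, (9) fails for $\Delta=\frac23\kappa^{-s-1}\Lambda_\mu(\varepsilon)$. Taking $\varepsilon=(1-2\alpha)\varepsilon_n$ and applying Lemma 2 proves part 1.

For part 2, take $\varepsilon=\varepsilon_n$. The two laws are within $1/2$ in total variation, and the two squared errors always sum to at least $\Delta^2/2$. So the larger MSE is at least $\Delta^2/8$, which gives the claim.

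For part 3, take $\mu=0$. Let $\mathcal K$ instead consist of all signed measures on $s+1$ distinct points $r_i\ge c$. Each belongs to $\mathcal M_s$. If (9) holds, the separating $F$ vanishes at these points and satisfies $\Delta F(1)\ge\varepsilon$. The Schwarz lemma gives $F(1)\le\prod_i\varphi_{r_i}(1)$, which tends to $\kappa^{-s-1}$ as the points approach $c$. Thus (9) fails for $\Delta=\frac23\kappa^{s+1}\varepsilon$ and suitable points. Apply Lemma 2 as before. ∎

## Appendix B. Proofs for Section 5

Here $C$ denotes constants depending at most on $m$ and $\gamma$, and $n$ exceeds a threshold depending only on $s,m,\gamma$. Put $w=e^{-hz}$. A *ladder polynomial* is a real polynomial in $w$, viewed as a function of $z$.

For $\zeta>1$ define

$$\psi_\zeta(z)=\frac{w-e^{-h\zeta}}{1-we^{-h\zeta}}=\frac{\sinh(h(\zeta-z)/2)}{\sinh(h(\zeta+z)/2)}.$$

This is a Blaschke factor in $w$, with its pole at $e^{h\zeta}>e^h$. Reflection in the unit circle, (7) and the maximum principle give

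$$|\psi_\zeta|\le1\ \text{ on }\operatorname{Re}z\ge0,\qquad|\psi_\zeta|\le1/\psi_\zeta(1)\ \text{ on }\operatorname{Re}z\ge-1.\tag{11}$$

Let $f(u)=\log\{\sinh(hu/2)/(hu/2)\}$. Its derivative is odd and increasing, with $f'(u)\le\min(h/2,h^2u/12)$ for $u\ge0$. Put $d_\zeta(z)=f(\zeta+z)-f(\zeta-z)$. For real $z\ge1$ it follows that

$$\psi_\zeta(z)=\varphi_\zeta(z)e^{-d_\zeta(z)},\qquad d_\zeta(z)\ge d_\zeta(1),\qquad0\le d_\zeta(1)\le\min(h,h^2\zeta/6).\tag{12}$$

The next lemma transfers nearly optimal nodes to the design.

**Lemma 3.** *Let $\|\mu\|\le n\varepsilon$ and $\Lambda=\Lambda_\mu(\varepsilon)$. There are $V\ge1$ with $\varepsilon V^2\le2\Lambda$ and a ladder polynomial $U$ of degree at most $3L^3$ such that $U(1)\ge1/2$, $\int U^2d|\mu|\le C\Lambda$, and*

$$|U|\le CV\ \text{ on }\operatorname{Re}z\ge0,\qquad|U|\le CV^2\ \text{ on }\operatorname{Re}z\ge-\tfrac12.$$

*Proof.* By Proposition 1, choose nodes with $\int\Phi^2d|\mu|+\varepsilon V^2\le2\Lambda$. Since $\Lambda\le(n+1)\varepsilon$, we have $V^2\le4n$. Since $\log(1/\varphi_\zeta(1))\ge2/\zeta$, we also have $\sum_j2/\zeta_j\le\log V\le L$.

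Call a node *near* if $\zeta_j\le L^{3/2}$, and *far* otherwise. Set

$$\tau_0=\sum_{\rm far}\frac{2\zeta_j}{\zeta_j^2-L^2}\le\frac L{L-1}\sum_{\rm far}\frac2{\zeta_j}\le2+\sum_{\rm far}\log\frac1{\varphi_{\zeta_j}(1)}.$$

Choose an integer $\tau\in[\tau_0+1,\tau_0+2]$ and define

$$P(z)=e^{-\tau z}\prod_{\rm near}\psi_{\zeta_j}(z),\qquad W=1/P(1),\qquad U_0=WP.$$

By (12),

$$\sum_{\rm near}d_{\zeta_j}(1)\le\frac{h^2L^3}{12}\sum_j\frac2{\zeta_j}\le\frac1{12}.$$

Therefore $W\le e^5V$.

For $1\le z\le L$, integrating $-(\log\varphi_\zeta)'=2\zeta/(\zeta^2-z^2)$ gives

$$e^{-\tau(z-1)}\le\prod_{\rm far}\frac{\varphi_{\zeta_j}(z)}{\varphi_{\zeta_j}(1)}.$$

Together with (12), this shows that $|U_0|\le|\Phi|$ on $[1,L]$. For $z>L$ we have $|U_0|\le We^{-L}\le W/n$. Hence

$$\int U_0^2\,d|\mu|\le2\Lambda+\varepsilon W^2/n\le C\Lambda.$$

By (11), $|U_0|\le W$ on $\operatorname{Re}z\ge0$ and $|U_0|\le W^2$ on $\operatorname{Re}z\ge-1$. Since $\tau/h$ is an integer, $U_0=\sum u_\ell w^\ell$ is a power series in $w$. Cauchy's estimate gives $|u_\ell|\le W^2e^{-h\ell}$.

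Let $U$ be its truncation at degree $3L^3$. Since $W^2\le Cn$, for large $n$ we have

$$|U-U_0|\le W^2h^{-1}e^{-3L}\le1/n\quad\text{on }\operatorname{Re}z\ge0,$$

$$|U-U_0|\le2W^2h^{-1}e^{-3L/2}\le1\quad\text{on }\operatorname{Re}z\ge-\tfrac12.$$

All claims follow, using $U_0(1)=1$ and $\|\mu\|/n^2\le\varepsilon\le\Lambda$. ∎

**Lemma 4.** *Let $\|\mu\|\le n\varepsilon$ and $\Gamma=\kappa^{s+1}\Lambda_\mu(\varepsilon)$. For all $\theta,\theta'\in\mathbb R$ and all $\mu'\in\mathcal M_s$,*

$$|\theta'-\theta|\le C\Gamma\Big(1+\log\frac\Gamma\varepsilon\Big)^\gamma\Big(1+\frac{\|y_{\theta',\mu'}-y_{\theta,\mu}\|}\varepsilon\Big).$$

*Proof.* **Step 1: pairing with the seminorm.** Let $A(z)=h\sum_{j<L^2}w^j$. Then $A(1)\ge1/e$ and $0<A\le1$ on $[c,\infty)$. For $G=\sum_{\ell\le N}g_\ell w^\ell$, put

$$F=AG,\qquad\|G\|_*^2=h^{-1}\sum_\ell g_\ell^2(1+t_\ell)^{2\gamma}.$$

Weight the moving averages in the seminorm by $g_\ell$. The Cauchy–Schwarz inequality gives

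$$\Big|(\theta'-\theta)F(1)+\int F\,d\mu'-\int F\,d\mu\Big|\le\|G\|_*\,\|y_{\theta',\mu'}-y_{\theta,\mu}\|.\tag{13}$$

**Step 2: controlling the sign.** For $r\ge c$ let

$$S_r(z)=\frac{\psi_r(z)\,(1-e^{-L(z+r)})}{\psi_r(1)\,(1-e^{-L(1+r)})}.$$

The numerator equals $(w-e^{-hr})\sum_{j<L^3}(we^{-hr})^j$. So $S_r$ is a ladder polynomial of degree $L^3$, with $S_r(1)=1$ and with the sign of $r-z$ on $[c,\infty)$.

By (12), $1/\psi_r(1)\le e^h\kappa$. Also $|e^{-L(z+r)}|\le e^{-L/2}$ on $\operatorname{Re}z\ge-1/2$. By (11), for large $n$, any product of at most $s+1$ such factors is bounded by $2\kappa^{s+1}$ on $\operatorname{Re}z\ge0$, and by $2\kappa^{2s+2}$ on $\operatorname{Re}z\ge-1/2$.

Take the roots $r_i$ in (6) for $\mu'$, and take $U$ from Lemma 3. Consider

$$G=AU^2\prod_iS_{r_i}\qquad\text{and}\qquad G=AU^2S_c\prod_iS_{r_i}.$$

Both have degree at most $L^2+(s+7)L^3\le N$. For each, $F\mu'$ is a measure of one sign. The two signs are opposite, because $S_c\le0$ on $[c,\infty)$. Select the $G$ for which $(\theta'-\theta)\int F\,d\mu'\ge0$.

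We have $F(1)\ge1/(4e^2)$ and $\int|F|\,d|\mu|\le C\Gamma$. Thus (13) gives

$$|\theta'-\theta|\le C\Gamma+C\|G\|_*\,\|y_{\theta',\mu'}-y_{\theta,\mu}\|.\tag{14}$$

**Step 3: the size of the weights.** Put $X=\kappa^{s+1}V^2$, so that $1\le X\le2\Gamma/\varepsilon$. The polynomial $G/A$ is bounded by $CX$ on $|w|=1$ and by $CX^2$ on $|w|=e^{h/2}$. The mean of $|A|^2$ is $h$ on the first circle and at most $eh$ on the second. Parseval's identity gives

$$\sum_\ell g_\ell^2\le ChX^2,\qquad\sum_\ell g_\ell^2e^{t_\ell}\le ChX^4.$$

With $t_*=2\log X+2\gamma$, we have $(1+t)^{2\gamma}\le(1+t_*)^{2\gamma}(1+e^{t-t_*})$ for all $t\ge0$. Hence $\|G\|_*\le CX(1+\log X)^\gamma$. Substitute this in (14). ∎

*Proof of Theorem 2.* We have $\sum_\ell(1+t_\ell)^{-\gamma}\le C/h$. For large $n$ every $n_\ell$ is therefore positive, and $n_\ell\ge nh(1+t_\ell)^{-\gamma}/C$. The function $D$ is jointly continuous in $\vartheta$ and $Y^0$. Lemma 4 at $(\theta,\mu)=(0,0)$ shows that $D(\vartheta)\to\infty$ as $|\vartheta|\to\infty$. So $\hat\theta_n$ and $I_n$ are well defined.

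Let $Z^i=Y^i-y_{\theta,\mu}$. Since $\mu\in\mathcal M_s$, we have $D(\theta)\le\|Z^0\|$.

For part 1, let $\langle\cdot,\cdot\rangle$ be the bilinear form of the seminorm. If $\langle Z^0,Z^i\rangle\le0$ for some $i\ge1$, then

$$R\ge\|Z^0-Z^i\|\ge\|Z^0\|\ge D(\theta),$$

and so $\theta\in I_n$. Given $Z^0$, these $m$ inner products are independent linear combinations of noise terms. By Assumption 3, all are positive with probability at most $(1-\beta)^m\le\alpha$.

For part 2, note that $\operatorname{Var}Z^i_\ell\le C\varepsilon_n^2(1+t_\ell)^\gamma/h$. The moving average starting at $\ell$ therefore has variance at most $C\varepsilon_n^2(1+t_\ell)^\gamma$. It follows that

$$E\|Z^i\|^2\le C\varepsilon_n^2\,h\sum_\ell(1+t_\ell)^{-\gamma}\le C\varepsilon_n^2.$$

Each endpoint $\vartheta$ of $I_n$ has $D(\vartheta)\le\max(R,\|Z^0\|)$. Hence

$$\inf_{\mu'\in\mathcal M_s}\|y_{\vartheta,\mu'}-y_{\theta,\mu}\|\le D(\vartheta)+\|Z^0\|\le2\sum_{i=0}^m\|Z^i\|.$$

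Apply Lemma 4 with $\varepsilon=\varepsilon_n$, square, and take expectations. ∎

## Appendix C. Proofs for Section 6

*Proof of Theorem 3.* Statement 3 implies statement 1 because $I_n$ is honest.

Under statement 2, the product $V_\infty=\prod_j(1+2q_2/p_j)$ is finite. Letting $k$ increase in (5) gives $\Lambda_\mu(\varepsilon)\le V_\infty^2\varepsilon$. Then (4) gives statement 3.

Under statement 1, Theorem 1 shows that $\Lambda_\mu(\varepsilon)/\varepsilon$ is bounded along a sequence $\varepsilon\to0$. By (3), there are polynomials $U_k(x)$, bounded in $H^2$, with $U_k(0)=1$ and $\int U_k^2\,d|\mu|\to0$. A subsequence converges locally uniformly to some $U\in H^2$ with $U(0)=1$.

Fatou's lemma gives $\int U^2d|\mu|=0$. So $|\mu|$ is concentrated on the zeros $x_j\in[1/\kappa,1)$ of $U$. The zeros of a nonzero $H^2$ function satisfy $\sum(1-|x_j|)<\infty$ (Duren 1970, Chapter 2). Since $1-x_j=2q_2/(p_j+2q_2)$ and $p_j\ge q_0$, statement 2 follows. ∎

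*Proof of Theorem 4.* Put $u_0=q_2/(q_1+q_2)$ and $u=u_0z$. Then $\mu$ is supported in $u\ge1$, and $\arccos u_0=\pi\rho/2$.

**Part 1.** For $\lambda\ge0$, the function $\cosh(\lambda\arccos u)$ is holomorphic on $\operatorname{Re}u>0$, because the boundary values of $\arccos$ on $[1,\infty)$ differ only in sign. It is bounded by $e^{\pi\lambda/2}$ there, and by 1 on $[1,\infty)$. Therefore

$$G=\frac{\cosh^2(\lambda\arccos u)}{\cosh^2(\pi\rho\lambda/2)}$$

satisfies $|G|\le4e^{\pi(1-\rho)\lambda}$ on the half-plane and $|G|\le4e^{-\pi\rho\lambda}$ on the support of $\mu$.

Choose $e^{\pi\lambda}=\|\mu\|/\varepsilon$. Lemma 1, without the factor $\kappa$, gives $\Lambda_\mu(\varepsilon)\le8e^{1/e}\|\mu\|^{1-\rho}\varepsilon^\rho$, and $8e^{1/e}<12$. The rates follow from (4).

**Part 2.** Let $g(u)=u/\{(u-u_0)(1+u)^2\}$ and $T\ge0$. Integrate $e^{-\lambda\arccos u}g(u)e^{-uT}$ around the right half-plane slit along $[1,\infty)$. The large arcs contribute nothing, since $g=O(|u|^{-2})$ and the other factors are bounded by 1. On the boundary,

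$$\arccos(u\pm i0)=\mp i\operatorname{arccosh}u,\qquad\arccos(i\omega)=\pi/2-i\operatorname{arcsinh}\omega.$$

The residue theorem gives

$$\frac{u_0e^{-\pi\rho\lambda/2}}{(1+u_0)^2}e^{-u_0T}-\frac1\pi\int_1^\infty\sin(\lambda\operatorname{arccosh}u)g(u)e^{-uT}du=-\frac{e^{-\pi\lambda/2}}{2\pi}\int_{\mathbb R}e^{i(\lambda\operatorname{arcsinh}\omega-T\omega)}g(i\omega)\,d\omega.\tag{15}$$

We use van der Corput's lemma (Stein 1993, Section VIII.1.2). If a smooth real phase $f$ has $|f''|\ge a>0$ on an interval, then the integral of $e^{if}$ against a smooth amplitude is at most an absolute constant times $a^{-1/2}$ times the sum of the amplitude's supremum and total variation.

On $2^j\le|\omega|\le2^{j+1}$, the phase in (15) has second derivative of absolute value at least a constant times $\lambda\min(2^j,2^{-2j})$. The supremum and variation of the amplitude are $O(\min(2^j,2^{-2j}))$. Summing over $j\in\mathbb Z$ shows that the right side of (15) is $O(\lambda^{-1/2}e^{-\pi\lambda/2})$, uniformly in $T$.

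Take $e^{\pi\lambda}=n/\log n$, so that this bound is $O(n^{-1/2})$. With $T=t/u_0$, the left side of (15) is a change in $y_{\theta,\mu}(t)$. It moves $\theta$ by a constant times $(\log n/n)^{\rho/2}$, and it changes $\mu$ by a density that is $O(p^{-2})$ uniformly in $n$.

Multiply this change by a sufficiently small constant. The new measure is then nonnegative, so it belongs to $\mathcal M_s$, and the two means differ by at most $(1-2\alpha)\varepsilon_n$. Lemma 2 completes the proof. ∎

*Proof of Proposition 2.* The extra term adds the same vector to every $Y^i$, so it does not affect $R$. Its entries are at most $\eta$ in absolute value. Since $h\sum_\ell(1+t_\ell)^{-2\gamma}\le2$, its seminorm is at most $\sqrt2\,\eta$.

With $Z^i$ denoting the pure noise, $D(\theta)\le\|Z^0\|+\sqrt2\,\eta$. The coverage proof therefore applies with the enlarged radius. In the length proof, the distance from $y_{\theta,\mu}$ increases by at most $2\sqrt2\,\eta$. Apply Lemma 4 with $\varepsilon=\varepsilon_n+\eta$. ∎
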